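# Stalling in a One-Dimensional Optimization Algorithm and Its Exact Convergence Rate under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

In this paper we ask how long Calvin's adaptive P-algorithm, applied to a Wiener path, waits between improvements of its best value. The algorithm aims below that value by about $\gamma_n\sqrt{\tau_n}$, where $\tau_n$ is the smallest gap between observation points. If $\gamma_n\sim g\sqrt{\log n}$ with $g>1$, then a fraction $1/(g+1)$ of the first $n$ observations is made during stalls of polynomial length, and the exponent of this length is distributed as the square of a uniform random variable. The stalls affect the convergence rate at leading order. For these and all faster slowly varying sequences, the error satisfies $\log(1/\Delta_n)\sim\frac{\log 2}{4}\,n/(\gamma_n^2+\gamma_n\sqrt{\log n})$ almost surely.

*Key Words:* Wiener measure; global optimization; P-algorithm; records.

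## 1. INTRODUCTION

A sequential minimization method keeps a record, the smallest function value seen so far. The user cannot see the error, but can see how long the record has stood, and a long wait is often read as a sign that the search is over. In this paper we determine the length of these waits for a rapidly convergent algorithm under the Wiener measure. The answer also yields the exact exponent in its convergence rate.

Let $X$ be a Wiener process on $[0,1]$ with minimum $M$, attained at $t^*$. After observations at $t_0=0,t_1,\dots,t_n$, let $M_n=\min_{i\le n}X(t_i)$ be the record, $\Delta_n=M_n-M$ the error, and $\tau_n$ the smallest gap between the points. The P-algorithm of Kushner [8] and Žilinskas [10] observes next where a value below $M_n-z_n$ is most probable. Calvin [1] proposed the increments
$$z_n=\min_{1\le i\le n}\gamma_i\sqrt{\tau_i},$$
where $\gamma_n\uparrow\infty$ is a parameter. The main theorem of [1] states that, along certain stopping times $n_k$ and with probability tending to one,
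$$\frac{1-\varepsilon}{16}\le\frac{\gamma_{n_k}^2}{n_k}\log\frac1{\Delta_{n_k}}\le\frac{1+\varepsilon}{2}.\tag{1}$$

For comparison, Ritter [9] showed that the best nonadaptive methods have error of order $n^{-1/2}$. A midpoint version of the P-algorithm, with increments of order $(\tau_n\log(1/\tau_n))^{1/2}$, was studied in [3] and was shown in [4] to reach any polynomial rate in $L_p$. Grill, Valko, and Munos [6] obtain error $\varepsilon$ with probability $1-\varepsilon$ from $O(\log^2(1/\varepsilon))$ observations on average, which corresponds to the rate $\exp(-c\sqrt n)$. No algorithm has mean error of smaller order than $\exp(-cn/\log n)$ [2]. As far as we know, neither an exact exponent nor the waiting time between records has been determined for any of these adaptive algorithms.

A summary of our results follows. We assume throughout that $\{\gamma_n\}$ is positive and nondecreasing, with
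$$\frac{\gamma_{2n}}{\gamma_n}\to1\qquad\text{and}\qquad\liminf\frac{\gamma_n^2}{\log n}>1.\tag{2}$$
Put
$$\Gamma_n(\alpha)=\gamma_n^2+\gamma_n\sqrt{\alpha\log n},\qquad\Gamma_n=\Gamma_n(1),$$
and let $W_k=\#\{i:M_i=M_k\}$ be the lifetime of the record that stands at time $k$. We prove that almost surely, as $n\to\infty$ through all integers,
$$\log\frac1{\Delta_n}\sim\frac{\log2}{4}\,\frac{n}{\Gamma_n}\tag{3}$$
and
$$\#\{k\le n:W_k\le n^\alpha\}\sim n\,\frac{\Gamma_n(\alpha)}{\Gamma_n},\qquad0<\alpha<1.\tag{4}$$
For $\gamma_n\sim g\sqrt{\log n}$ with $g>1$, the error is therefore
$$\Delta_n=\exp\left(-\Big(\frac{\log2}{4g(g+1)}+o(1)\Big)\frac n{\log n}\right).$$
When $g$ is close to 1, almost half of all observations are made while a record of polynomial lifetime stands. We make no claim for sequences that grow more slowly than (2) permits, or for the mean error.

The term $\gamma_n\sqrt{\log n}$, which has no counterpart in (1), arises as follows. Each time the smallest gap is halved, there is a chance of roughly $e^{-x^2}$ that the new value lies $x\sqrt{\tau_n}$ below both of its neighbors. The intervals beside such a spike look unpromising. Before returning to them, the algorithm refines its partition at all coarser scales, and meanwhile the record stands. The deepest spike up to time $n$ has $x\sim\sqrt{\log n}$, and it sets the density of nearly all the observations.

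Several tools come from earlier work. The estimate at the times when $z_n$ decreases and the use of Bessel processes are from [1]. Union bounds over adaptively chosen intervals appear in [4], and near-optimal intervals are counted scale by scale in [6]. We do not use the limit theorems of [1]. Our result confirms (1) under (2), but the stalls contradict an auxiliary theorem of [1], as we explain at the end.

Section 2 sets out the notation. Section 3 gives bounds that hold at all large times and limits the number of spikes. In Section 4 we count the intervals at each scale, and in Section 5 we show that spikes occur and force refinement. The main results are Theorems 6.1 and 6.2 in the last section.

## 2. DEFINITION OF THE ALGORITHM

This section collects the elementary formulas that we need. By (2), for each $\eta>0$ and all large $m$,
$$\gamma_n/\gamma_m\le2(n/m)^\eta,\qquad n\ge m.\tag{5}$$
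In particular $\gamma_n=n^{o(1)}$, and $z_n\le\gamma_n/\sqrt n\to0$.

The algorithm starts with $t_1=1$. The points $t_0,\dots,t_n$ divide $[0,1]$ into $n$ closed intervals, which form the partition $\mathcal P_n$. We call the members of $\mathcal C_n=\mathcal P_1\cup\dots\cup\mathcal P_n$ *cells*. There are $2n-1$ of them, and any two are nested or have disjoint interiors. Let $Y_n=X-M_n+z_n$, and for $I=[a,b]\in\mathcal P_n$ put
$$h_n(I)=Y_n(a)Y_n(b)/|I|.$$
These numbers are the reciprocals of the $\rho_i^n$ of [1].

By [1, Section 2], step $n$ selects a cell $I_n=[a,b]$ that minimizes $h_n(I)$; we take the leftmost in case of a tie. Write $h_n=h_n(I_n)$ and $S_n=|I_n|$. The cell is split into two children at
$$t_{n+1}=a+\theta_nS_n,\qquad\theta_n=\frac{Y_n(a)}{Y_n(a)+Y_n(b)}.$$

For a cell $I=[a,b]$, define its normalized increment, oscillation, and depth by
$$\xi(I)=\frac{X(b)-X(a)}{\sqrt{|I|}},\qquad\omega(I)=\frac{\max_IX-\min_IX}{\sqrt{|I|}},\qquad d(I)=\frac{X(a)\wedge X(b)-\min_IX}{\sqrt{|I|}},$$
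and let $\xi_n=\xi(I_n)$.

Let $y_1\le y_2$ be the values of $Y_n$ at the ends of $I_n$. The shorter child adjoins the lower end, and its length is
$$\frac{S_ny_1}{y_1+y_2}=\frac{y_1^2y_2}{h_n(y_1+y_2)}\ge\frac{y_1^2}{2h_n}.\tag{6}$$
Also,
$$|2\theta_n-1|=\frac{y_2-y_1}{y_1+y_2}\le\frac{|\xi_n|}{2\sqrt{h_n}}.\tag{7}$$
The *best point* is the observation point with value $M_n$. If it is an endpoint of $J\in\mathcal P_n$, then, since $z_n\le\gamma_n\sqrt{|J|}$,
$$h_n\le h_n(J)\le\gamma_n^2+\gamma_n|\xi(J)|.\tag{8}$$

Let $\mathcal F_n$ be generated by the first $n$ observations. Given $\mathcal F_n$, the pieces of $X$ over the cells of $\mathcal P_n$ are independent Brownian bridges. Hence
$$X(t_{n+1})=(1-\theta_n)X(a)+\theta_nX(b)+\sqrt{\theta_n(1-\theta_n)S_n}\,V_n,\tag{9}$$
where $V_n$ is standard normal and independent of $\mathcal F_n$. The normalized increments of the two children are
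$$\sqrt{\theta_n}\,\xi_n+\sqrt{1-\theta_n}\,V_n\qquad\text{and}\qquad\sqrt{1-\theta_n}\,\xi_n-\sqrt{\theta_n}\,V_n.\tag{10}$$
For $I=[a,b]\in\mathcal P_n$, the law of the minimum of a bridge shows that
$$e(I)=2d(I)\big(d(I)+|\xi(I)|\big)=\frac{2(X(a)-\min_IX)(X(b)-\min_IX)}{|I|}$$
is standard exponential given $\mathcal F_n$. Thus $d(I)$ has a conditional density bounded by $2+2|\xi(I)|$. Applying the same law to the maximum and minimum of the centered bridge gives
$$P(\omega(I)-|\xi(I)|>u\mid\mathcal F_n)\le2e^{-u^2/2}.\tag{11}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. BOUNDS VALID AT ALL LARGE TIMES

Since the cells are chosen adaptively, their increments need not be normally distributed. We control them with the function $f(x)=\exp(\lambda x^2/2)$, where $0<\lambda<1$.

The Ornstein–Uhlenbeck generator satisfies
$$\tfrac12(f''-xf')=\tfrac\lambda2\big(1-(1-\lambda)x^2\big)f\le-2f+2C_\lambda$$
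for a constant $C_\lambda$. So $e^{2t}(f(U_t)-C_\lambda)$ is a supermartingale for the corresponding process $U$. Taking $e^{-t}=\theta$ gives, for standard normal $V$,
$$Ef(\sqrt\theta\,x+\sqrt{1-\theta}\,V)\le\theta^2f(x)+C_\lambda.\tag{12}$$
By (10) and (12), the sums $\Phi_k=\sum_{I\in\mathcal P_k}f(\xi(I))$ satisfy
$$E(\Phi_{k+1}\mid\mathcal F_k)\le\Phi_k-2\theta_k(1-\theta_k)f(\xi_k)+2C_\lambda.\tag{13}$$

Using (2), fix $q\in(0,1)$ with $\sum_k\exp(-q^2\gamma_k^2)<\infty$.

LEMMA 3.1. *Almost surely, for all large $n$ and all $I\in\mathcal C_n$,*
$$\omega(I)\le6\gamma_n\qquad\text{and}\qquad n^{-2}\le e(I)\le q^2\gamma_n^2.$$

*Proof.* Take $\lambda=1/2$. By (13), $E\Phi_k=O(k)$, so eventually $\Phi_k\le k^3$ and $\xi(I)^2\le12\log k$ for $I\in\mathcal P_k$. For the two new cells of $\mathcal P_k$, the events
$$\omega-|\xi|>2\sqrt{\log k},\qquad e<k^{-2},\qquad e>q^2\gamma_k^2$$
have summable probabilities. Since $\log k\le\gamma_k^2$ eventually, all but finitely many cells satisfy the bounds from the time of their creation. The remaining cells satisfy them for large $n$. ∎

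The next result shows that the target $M_n-z_n$ eventually stays below the path, and that the splits are never very uneven.

PROPOSITION 3.1. *There is a nonrandom $c>0$ such that almost surely, for all large $n$:*

(a) *$n^{-3}\sqrt{\tau_n}\le\Delta_n\le z_n$, and hence $X-M\le Y_n\le X-M+z_n$;*

(b) *every $I\in\mathcal P_n$ has $\min_IY_n\ge c\gamma_n\sqrt{|I|}$ and $\min_IY_n\ge c\max_IY_n$;*

(c) *$c\gamma_n^2\le h_n\le7\gamma_n^2$ and $c\le\theta_n\le1-c$.*

*Moreover, $z_n\sim\gamma_n\sqrt{\tau_n}$.*

*Proof.* The bound $h_n\le7\gamma_n^2$ follows from (8) and Lemma 3.1. If $J\in\mathcal P_n$ adjoins the best point, then $\Delta_n\ge d(J)\sqrt{\tau_n}$ and $d(J)\ge e(J)/(2\omega(J))\ge n^{-3}$. This is the lower bound in (a).

Let $m$ be the last time before $n$ with $z_{m+1}<z_m$. Since $z_n\to0$, $m$ tends to infinity with $n$. We have $z_n=\gamma_{m+1}\sqrt{\tau_{m+1}}$, and step $m$ created a new smallest gap. So $\tau_{m+1}\ge z_m^2/(2h_m)$ by (6).

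Put $Z=X-M_m+z_n$. At the points $t_0,\dots,t_m$ we have $Z\ge(z_n/z_m)Y_m$. Therefore every $I=[a,b]\in\mathcal P_m$ satisfies
$$\frac{2Z(a)Z(b)}{|I|}\ge\frac{2h_mz_n^2}{z_m^2}\ge\frac{z_n^2}{\tau_{m+1}}\ge\gamma_m^2.\tag{14}$$
Let $y=\min_IZ$. Since $e(I)\le q^2\gamma_m^2$, (14) gives
$$(Z(a)-y)(Z(b)-y)\le q^2Z(a)Z(b),$$
and so $y\ge(1-q)(Z(a)\wedge Z(b))$. Also, (14) and $|\xi(I)|\le6\gamma_m$ give $Z(a)\wedge Z(b)\ge\gamma_m\sqrt{|I|}/13$. Since $Y_k\ge Z$ for $m\le k\le n$, we conclude that
$$\min_IY_k\ge c\gamma_m\sqrt{|I|},\qquad I\in\mathcal P_m,\quad m\le k\le n.\tag{15}$$
In particular $Y_n(t^*)>0$, which completes (a).

By (6), (15), and $h_k\le7\gamma_n^2$, each cell of $\mathcal P_n$ inside $I\in\mathcal P_m$ has length at least $c|I|\gamma_m^2/\gamma_n^2$. Hence $n\le Cm\gamma_n^2/\gamma_m^2$. By (5) with $\eta=1/4$, the ratio $n/m$ is bounded, so $\gamma_m\sim\gamma_n$. The last assertion follows, because $\gamma_m\sqrt{\tau_n}\le z_n\le\gamma_n\sqrt{\tau_n}$.

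The first part of (b) now follows from (15), and the second from $\omega(I)\le6\gamma_n$. The remaining parts of (c) follow from (b), after decreasing $c$. ∎

We turn to the spikes. When the best point is not 0 or 1, call the two cells of the current partition that adjoin it the *record pair*. Let $\mathcal R_n$ be the set of distinct record pairs seen up to time $n$.

LEMMA 3.2. *For each $\lambda\in(0,1)$, almost surely,*
$$\sum_{I\in\mathcal C_n}f(\xi(I))+\sum_{(I,J)\in\mathcal R_n}f(\xi(I))f(\xi(J))=O(n\log^2n).$$

*Proof.* With $c$ from Proposition 3.1, let $\sigma$ be the first $k\ge k_0$ with $\theta_k\notin[c,1-c]$. This is a stopping time, and $P(\sigma=\infty)\to1$ as $k_0\to\infty$. Every cell of $\mathcal C_n$ either belongs to $\mathcal P_n$ or equals $I_k$ for some $k<n$. Summing (13), we obtain for fixed $k_0$
$$E\sum_{I\in\mathcal C_{n\wedge\sigma}}f(\xi(I))=O(n).\tag{16}$$

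Choose $K$ so large that $C_\lambda\le f(x)/4+KP(V>x)$ for all $x\ge0$, and put $F=f+K$. Let $x\ge0$, $\theta\le1/2$, and $x'=\sqrt\theta\,x+\sqrt{1-\theta}\,V$. Then $P(x'>0)\le P(V\le x)$, and (12) yields
$$E(F(x');\,x'>0)\le f(x)/2+K\le\kappa F(x),\qquad\kappa=\frac{K+1/2}{K+1}<1.\tag{17}$$

Give a record pair $(I,J)$ the weight $F(\xi(I))F(\xi(J))$, and let $\Psi_n$ be the total weight of $\mathcal R_n$. Step $k$ can produce a new record pair in two ways.

First, $t_{k+1}$ may be the new best point. The pair then consists of the children of $I_k$. By (10), the squares of their increments add up to $\xi_k^2+V_k^2$. The weight is thus at most $(1+K)^2f(\xi_k)f(V_k)$, which has conditional mean $Cf(\xi_k)$.

Second, $I_k$ may belong to the current record pair while the best point remains the same. Then $I_k$ is replaced by its shorter child. The increment of this child, measured away from the best point, has the form $x'$ with $x=|\xi_k|$, and it must be positive. By (17), this case contributes in conditional mean at most $\kappa$ times the weight of the old pair.

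A pair ceases to exist when one of its cells is selected, so it serves as the old pair at most once. With (16), this gives
$$E\Psi_{n\wedge\sigma}\le\kappa E\Psi_{(n-1)\wedge\sigma}+O(n).$$
Since $\Psi_1=0$, it follows that $E\Psi_{n\wedge\sigma}=O(n)$. Both sums in the lemma are nondecreasing in $n$. Markov's inequality and the Borel–Cantelli lemma along $n=2^i$ prove the assertion on $\{\sigma=\infty\}$. Now let $k_0\to\infty$. ∎

COROLLARY 3.1. *Almost surely, $\max_{k\le n}h_k\le(1+o(1))\Gamma_n$. For $0<\beta<1$, the set $\{M_k:k\le n,\ h_k>\Gamma_n(\beta)\}$ has at most $n^{1-\beta+o(1)}$ elements.*

*Proof.* Since $\Delta_k\to0$, the best point is eventually neither 0 nor 1. Let $\beta>0$, and suppose that $n$ is large, $k\le n$, and $h_k>\Gamma_n(\beta)$. By (8), both cells of the record pair at time $k$ have $\xi^2>\beta\log n$. That pair contributes more than $n^{\lambda\beta}$ to the sum in Lemma 3.2, and it determines $M_k$. As $\lambda$ can be taken arbitrarily close to 1, there are at most $n^{1-\beta+o(1)}$ such pairs, and none if $\beta>1$. ∎

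## 4. THE PARTITION NEAR THE MINIMIZER

Our next task is to count the cells at each scale. From here on, constants may depend on the path, and asymptotic statements hold almost surely. We write $\gamma=\gamma_n$.

Define
$$\Lambda(y)=\operatorname{Leb}\{t\in[0,1]:X(t)-M\le y\},\qquad Q(s)=2^s\Lambda(2^{-s/2}).$$
Then $Q(s)\le1$ for $s\le0$, and
$$Q(s)\le2^{s-s'}Q(s'),\qquad s'\le s.\tag{18}$$
The scales used by the algorithm depend on the path, so we need an ergodic theorem that allows this.

LEMMA 4.1. *Almost surely the following hold as $N\to\infty$.*

(a) *With $i$ ranging over $0,\dots,N$, we have $\sum Q(i)\sim2N$, $\sum Q(i)^2=O(N)$, and $\max Q(i)\le N^{o(1)}$.*

(b) *Let $u_1<\dots<u_N$ be any numbers, possibly depending on $N$ and on the path, whose gaps are bounded away from zero and which satisfy $u_1=o(N)$ and $\sum_j|u_{j+1}-u_j-1|=o(N)$. Then $\sum_{j\in G}Q(u_j)\sim2N$ for any set $G$ of $N-o(N)$ indices.*

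*Proof.* For positive integers $K$ and $p$, put
$$\bar Q(s)=\frac1K\sum_{i=0}^{K-1}Q(s+i),\qquad D(s)=\max\{|\bar Q(s+v)-2|:v\in p^{-1}\mathbb Z,\ 0\le v\le K\}.$$

Suppose first that $\Lambda(y)$ is the total time spent below $y$ by two independent 3-dimensional Bessel processes started at 0. Brownian scaling is a mixing flow, so $Q$ is then stationary and mixing. The time that a 3-dimensional Brownian motion spends in the unit ball has mean 1 and finite moments of all orders. The ergodic theorem and the Borel–Cantelli lemma give (a), and also
$$\frac1m\sum_{i=0}^{m-1}D(iK)\to d_{K,p}:=ED(0).\tag{19}$$
For fixed $p$ and $K\to\infty$, the variable $D(0)$ is bounded in $L_2$. It tends to 0 almost surely, by the ergodic theorem applied to each of the $p$ cosets of $\mathbb Z$ in $p^{-1}\mathbb Z$. Thus $d_{K,p}\to0$.

Given $t^*$, the two halves of $X-M$ seen from $t^*$ are independent Brownian meanders [5]. The law of a meander is absolutely continuous with respect to that of the Bessel process on the same time interval [7]. By transience, stopping the Bessel processes at positive times leaves $\Lambda(y)$ unchanged for small $y$. Hence (a) and (19) also hold almost surely for $X$.

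The proof of (b) is now deterministic. By (a), (18), and the Cauchy–Schwarz inequality, any $o(N)$ of the terms $Q(u_j)$ have sum $o(N)$. Divide the indices into blocks $\{j,\dots,j+K-1\}$, where $K\ge6$. After discarding $o(N)$ indices, we are left with blocks in which $u_j\ge1$ and $|u_{j+i}-u_j-i|\le1/p$ for $0\le i<K$. For each such block there is a nonnegative $v\in p^{-1}\mathbb Z$ with
$$v+i\le u_{j+i}\le v+i+3/p,\qquad0\le i<K.$$
By (18), the mean of $Q(u_{j+i})$ over the block lies between $2^{-3/p}\bar Q(v+3/p)$ and $2^{3/p}\bar Q(v)$.

The numbers $v$ are at least $K/2$ apart and are at most $N+o(N)$. Each interval $[iK,(i+1)K]$ thus contains at most three of them. By (19), all limit points of $N^{-1}\sum_{j\in G}Q(u_j)$ lie between $2^{-3/p}(2-6d_{K,p})$ and $2^{3/p}(2+6d_{K,p})$. Let $K\to\infty$ and then $p\to\infty$. ∎

Let $[0,1]=J_0\supset J_1\supset\cdots$ be the cells that contain $t^*$, and put $w_j=|J_j|$ and $s_j=\log_2(1/w_j)$. Define $N=N(n)$ by $J_N\in\mathcal P_n$. By Proposition 3.1(c), the gaps $s_{j+1}-s_j$ are bounded away from 0 and $\infty$. By Proposition 3.1(b) and $Y_n(t^*)\le z_n$,
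$$\tau_n\le w_N\le C\tau_n.\tag{20}$$

Say that a cell $I$ is at *level* $j$ if $\sqrt{w_jw_{j+1}}<|I|\le\sqrt{w_{j-1}w_j}$, where $w_{-1}=1$. The cells of $\mathcal C_n$ occupy $N+O(1)$ levels. At the lower end of a selected cell, $Y_k\le\sqrt{h_kS_k}$. Applying Proposition 3.1 to the parent of $I$, we therefore get
$$\max_IX-M\le C\gamma\sqrt{|I|},\qquad I\in\mathcal C_n.\tag{21}$$

LEMMA 4.2. *We have $N\asymp n/\gamma^2$. Each level contains at most $n^{o(1)}$ cells of $\mathcal C_n$, and any $o(N)$ levels together contain $o(n)$.*

*Proof.* Cells at level $j$ have length of order $w_j$. Each point lies in a bounded number of them, since lengths decrease geometrically from parent to child. By (21), their number is at most
$$C\Lambda(C\gamma\sqrt{w_j})/w_j\le C\gamma^2Q(i_j),\qquad i_j=\lfloor s_j-2\log_2(C\gamma)\rfloor.$$
The $i_j$ are at most $CN$ and take each value a bounded number of times. Lemma 4.1(a) gives $n\le C\gamma^2N$.

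Conversely, let $m=\lfloor\log_2z_n^{-2}\rfloor$. Pointwise on $[0,1]$,
$$\sum_{i=0}^m2^i\,1\{X-M\le2^{-i/2}\}\le8(X-M+z_n)^{-2}\le8Y_n^{-2}.$$
Integrating and using Proposition 3.1(b), we get $\sum_{i\le m}Q(i)\le Cn/\gamma^2$. Hence $m\le Cn/\gamma^2$, and $N\le C(m+\log\gamma)\le Cn/\gamma^2$.

The other assertions follow from the bound $C\gamma^2Q(i_j)$, Lemma 4.1(a), and the Cauchy–Schwarz inequality. ∎

To obtain exact constants, we show that at most scales the algorithm nearly bisects. Fix $\delta>0$. *Unless stated otherwise, $n$ now runs through the sequence $\lfloor(1+\delta)^i\rfloor$.* Along this sequence $\sum\gamma_n^{-4}<\infty$. So a nonnegative random variable with mean $O(a_n\gamma^{-4})$ is eventually at most $a_n$, for any positive deterministic $a_n$. All error terms below are uniform in the levels, cells, and times concerned.

Call $I\in\mathcal C_n$ *exceptional* if one of the following holds:

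1. $I$ was created by time $n\gamma^{-5}$.
2. $\omega(I)>\gamma^{1/4}$.
3. $t^*\in I$, and $X-M<\gamma^{-10}\sqrt{|I|}$ somewhere outside the interior of $I$.

Call a level $j<N$ *regular* if no exceptional cell has length in $[w_j/8,\gamma^{27}w_j]$.

LEMMA 4.3. *All but $o(N)$ of the occupied levels are regular. For large $n$ and regular $j$, there is a cell $A_j\supset J_j$ with $\gamma^{26}w_j\le|A_j|\le\gamma^{27}w_j$ and the following properties.*

(a) *Outside the interior of $A_j$ we have $X-M\ge\gamma^3\sqrt{w_j}$. Every cell of $\mathcal C_n$ of length at most $\gamma w_j$ lies in $A_j$.*

(b) *Within $\mathcal C_n$, the cells in $A_j$ of length at least $w_j/8$, and their children, have lengths $2^iw_j(1+O(\gamma^{-1/3}))$ with $i\in\mathbb Z$. The exponent $i$ decreases by one from parent to child.*

*Proof.* We claim that there are $O(n\gamma^{-5})$ exceptional cells. This is clear for the first kind.

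For the second kind, Lemma 3.2 with $\lambda=1/2$ shows that $O(n\gamma^4e^{-\sqrt\gamma/16})$ cells have $|\xi|>\gamma^{1/4}/2$. By (11), the expected number with $\omega-|\xi|>\gamma^{1/4}/2$ is $O(n\gamma^{-9})$.

For the third kind, we need only consider cells with $|\xi|\le\gamma^{1/4}$. Condition on the observations up to the creation of $I$ and on the path outside $I$. The third property then confines $d(I)$ to a known interval of length $\gamma^{-10}$. By the density bound in Section 2, the expected number of these cells is $O(n\gamma^{-9})$. This proves the claim.

Each exceptional cell affects $O(\log\gamma)$ levels. So $O(n\gamma^{-5}\log\gamma)=o(N)$ levels are irregular.

Let $j$ be regular. Since $[0,1]$ is exceptional, $\gamma^{27}w_j<1$. Let $A_j$ be the smallest $J_i$ of length at least $\gamma^{26}w_j$. Its length is at most $\gamma^{27}w_j$, so it is not exceptional. This gives the first part of (a), and the second follows from (21).

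If a nonexceptional cell is split at time $k<n$, then $k>n\gamma^{-5}$, so $\gamma_k\ge\gamma^{3/4}$ by (5). By (7) and Proposition 3.1(c), $\theta_k=1/2+O(\gamma^{-1/2})$. Each cell in (b), including $J_j$, descends from $A_j$ through $O(\log\gamma)$ such splits. This proves (b). ∎

At a regular level, then, $w_{j\pm1}\sim2^{\mp1}w_j$, and the cells at level $j$ have lengths $(1+o(1))w_j$ and disjoint interiors. It follows that $\sum_{j<N}|s_{j+1}-s_j-1|=o(N)$. With (20) and Proposition 3.1(a), this gives
$$\log(1/\Delta_n)\sim\tfrac12\log(1/\tau_n)\sim\tfrac12N\log2.\tag{22}$$
Moreover, if $H\asymp\gamma^2$, then Lemma 4.1(b) applies to $u_j=s_j-\log_2H$. For any set $G$ of $N-o(N)$ regular levels,
$$\sum_{j\in G}\frac{\Lambda(\sqrt{Hw_j})}{w_j}=H\sum_{j\in G}Q(u_j)\sim2HN.\tag{23}$$

LEMMA 4.4. *Let $H\asymp\gamma^2$ and $0<\varepsilon<1$.*

(a) *At most $(2+o(1))HN$ times $k<n$ have $h_k\le H$.*

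(b) *Let $n$ be large and $j$ regular. Suppose that $h_k\ge H$ and $\tau_k\le w_j/\gamma$ at some time $k\le n$. Then the cells at level $j$ that were split before time $k$ cover the set $\{X-M\le(1-\varepsilon)\sqrt{Hw_j}\}$.*

*Proof.* Suppose that $I_k$ is at a regular level $j$ and $h_k\le H$. On $I_k$,
$$X-M\le\sqrt{HS_k}+\gamma^{1/4}\sqrt{S_k}\le\sqrt{(1+\varepsilon)Hw_j}.$$
There are at most $(1+o(1))\Lambda(\sqrt{(1+\varepsilon)Hw_j})/w_j$ such cells. Sum over $j$ using (23). The irregular levels contribute $o(n)=o(HN)$ by Lemma 4.2. Since $\varepsilon$ is arbitrary, (a) follows.

For (b), note that a smallest cell of $\mathcal P_k$ lies in $A_j$, so $A_j$ was split before time $k$. A point of the given set lies in the interior of $A_j$, and hence in a cell $I\in\mathcal P_k$ with $I\subset A_j$.

If $|I|\ge3w_j/4$, then $I$ is not exceptional and $|I|\ge(1-o(1))w_j$. Since $z_k\le\sqrt{\gamma w_j}$, we would have throughout $I$
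$$Y_k\le(1-\varepsilon)\sqrt{Hw_j}+\gamma^{1/4}\sqrt{|I|}+\sqrt{\gamma w_j}<\sqrt{H|I|},$$
contradicting $h_k\ge H$. Thus $|I|<3w_j/4$, and by Lemma 4.3(b) it has a proper ancestor at level $j$. ∎

## 5. THE EFFECT OF SPIKES

Corollary 3.1 bounds $h_k$ from above. To use Lemma 4.4(b), we must show that large values of $h_k$ occur regularly. We first describe a situation, recognizable from the observations, in which one unusually low value forces such a time.

By (2), we can choose integers $\nu=\nu(n)=o(n)$ with $\gamma_\nu\sim\gamma$. Proposition 3.1 then gives $z_k\sim\gamma\sqrt{\tau_k}$ for $\nu\le k\le n$. Call a time $k\in[\nu,n)$ a *trial* if there is a cell $A\in\mathcal C_k$ containing $I_k$ such that:

(T1) $|A|\le\gamma^{28}S_k$.

(T2) Each $I\in\mathcal P_k$ in $A$ has $|\xi(I)|\le\gamma^{1/4}$, and $\log_2(|I|/S_k)$ is within $\gamma^{-1/4}$ of a nonnegative integer.

(T3) $Y_k\ge\gamma^2\sqrt{S_k}$ at each of the points $t_0,\dots,t_k$ outside the interior of $A$.

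We take the smallest such $A$. Both $A$ and the event that $k$ is a trial are $\mathcal F_k$-measurable.

LEMMA 5.1. *For all but $o(N)$ regular levels $j$, there is a trial $k$ with $S_k\sim w_j$. Different levels give different trials.*

*Proof.* By (20) and Lemma 4.2, applied at time $\nu$, only $O(\nu/\gamma^2)=o(N)$ levels have $w_j\ge\tau_\nu/2$. Let $j$ be any other regular level, and let $k$ be the first time with $S_k<3w_j/2$. Then $k\ge\nu$ because $S_k<\tau_\nu$, and $k<n$ because $J_j$ is split before time $n$.

By Lemma 4.3, $I_k\subset A_j$. Each cell of $\mathcal P_k$ in $A_j$ is the child of a cell of length at least $3w_j/2$. Its length is therefore $2^iw_j(1+O(\gamma^{-1/3}))$ with $i\ge0$, and $i=0$ for $I_k$. These cells are not exceptional, so (T1) and (T2) hold with $A=A_j$. Property (T3) follows from Lemma 4.3(a) and $Y_k\ge X-M$. The trials are distinct because $I_k$ is at level $j$. ∎

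Fix $0<\beta<1$ and put $x=\sqrt{\beta\log n}$, so that $x\le\gamma$ for large $n$. Call a trial $k$ a *success* if $V_k\le-\sqrt2\,x$, and $|V_i|\le\gamma^{1/4}$ at the first $\lfloor\gamma^{29}\rfloor$ times $i>k$ with $I_i\subset A$ (or at all such times, if there are fewer).

LEMMA 5.2. *For large $n$, if $k$ is a success and $S_k>4\tau_n$, then there is a time $k'<n$ with $\tau_{k'}\sim S_k/2$ and $h_{k'}\ge(1-o(1))\Gamma_n(\beta)$.*

*Proof.* Write $S=S_k$ and $\ell=S/2$. By (T3) and Proposition 3.1(b), $X-M\ge Y_k-z_k\ge c\gamma^2\sqrt S$ everywhere outside the interior of $A$. By (21), every cell of $\mathcal C_n$ of length at most $S$ lies in $A$. Thus (T2) gives $\tau_k\sim S$ and $z_k\sim\gamma\sqrt S$.

We first locate the new value. By (T3), the best point at time $k$ is interior to $A$. So $h_k\le\gamma^2+\gamma^{5/4}$ by (8) and (T2). At the lower end of $I_k$ we then have $Y_k\le\sqrt{h_kS}\le(1+o(1))z_k$. Hence $X\le M_k+o(\gamma\sqrt S)$ at both ends. By (7), $\theta_k=1/2+o(1)$, and (9) yields
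$$X(t_{k+1})\le M_k-(x-o(\gamma))\sqrt\ell.\tag{24}$$

Let $k'$ be the first time after $k$ with $S_{k'}<3S/4$, or $n$ if that is earlier. The children of $I_k$ are not split before time $k'$. Consider the other splits in $A$ between times $k$ and $k'$.

As long as these splits have $|V_i|\le\gamma^{1/4}$, induction using (7) and (10) shows that they have $\theta_i=1/2+O(\gamma^{-3/4})$, and that their children have
$$|\xi|\le\tfrac34\cdot4\gamma^{1/4}+\gamma^{1/4}=4\gamma^{1/4}.$$
Each line of descent has $O(\log\gamma)$ members. So all lengths in $A$ keep the form $(1+o(1))2^m\ell$ with an integer $m\ge0$. By (T1), this leaves room for at most $3\gamma^{28}$ splits. The bound on $V_i$ in the definition of a success therefore applies to all of them.

It follows that $\tau_{k'}\sim\ell$. Since $\tau_n<\ell/2$, we have $k'<n$. Consequently $I_{k'}\subset A$, $S_{k'}\sim\ell$, and $z_{k'}\sim\gamma\sqrt\ell$.

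Next we bound the other values observed in $A$. Let $I\ne I_k$ be a cell of $\mathcal P_k$ in $A$, and let $y$ be the smaller value of $Y_k$ at its ends. Then $y\ge z_k$ and $y\ge c\gamma\sqrt{|I|}$. Summing the last term of (9) along a line of descent, we see that every point observed in $I$ by time $k'$ has
$$Y_k\ge y-C\gamma^{1/4}\sqrt{|I|}\ge(1-o(1))z_k.$$
Thus at time $k'$, all observation points in $A$ other than $t_{k+1}$ have $X\ge M_k-o(\gamma\sqrt\ell)$. By (24), they have $Y_{k'}\ge(\gamma+x-o(\gamma))\sqrt\ell$.

At least one end of $I_{k'}$ is such a point, and at the other end $Y_{k'}\ge z_{k'}$. Hence $h_{k'}\ge(1-o(1))\gamma(\gamma+x)$, as required. ∎

It remains to show that successes are frequent enough.

PROPOSITION 5.1. *Let $0<\beta<\beta'<1$ and $B=n^{\beta'}$. For all but $o(N)$ regular levels $j$, there is a time $k(j)<n$ with*
$$h_{k(j)}\ge(1-o(1))\Gamma_n(\beta)\qquad\text{and}\qquad2^{-4B}\le\tau_{k(j)}/w_j\le2^{-B}.$$

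*Proof.* Let *stage* $i$ consist of the trials $k$ with $iB\le\log_2(1/S_k)<(i+1)B$. Put $L=\lceil n^{(\beta+\beta')/2}\rceil$, and call a stage *wasted* if it contains at least $L$ trials but no success.

The successive trials of a stage are stopping times. At each of them, $V_k\le-\sqrt2\,x$ has conditional probability $p=n^{-\beta+o(1)}$. After the first trial at which this happens, the successive selections inside $A$ are again stopping times. Therefore a given stage is wasted with probability at most
$$(1-p)^L+2\gamma^{29}e^{-\sqrt\gamma/2}=O(\gamma^{-9}).$$
So eventually at most $\gamma^{-5}n/B=o(N/B)$ of the stages $i\le n/B$ are wasted.

Each interval $[iB+1,(i+1)B-1]$ contains between $cB$ and $CB$ of the numbers $s_j$. Since $L=o(B)$, Lemma 5.1 shows that all but $o(N/B)$ of the stages $i\le s_N/B-2$ contain at least $L$ trials. Hence all but $o(N/B)$ of them contain a success. Such a success has $S_k>4\tau_n$ by (20).

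Since $B=o(N)$, it follows that for all but $o(N)$ regular levels $j$, stage $\lfloor s_j/B\rfloor+2$ contains a success $k$ with $S_k>4\tau_n$. For this success, $2^{-3B}\le S_k/w_j\le2^{-B}$. Take $k(j)$ to be the time $k'$ of Lemma 5.2. ∎

## 6. ASYMPTOTIC ERROR AND LIFETIME ANALYSIS

We now combine the upper and lower counts. Let $\beta,\beta',B$ be as in Proposition 5.1. Since $2^{-B}\le1/\gamma$, Lemma 4.4(b) applies at the times $k(j)$. A cell at level $j$ that is split at a time $k<k(j)$ has $S_k\le2w_j\le2^{5B}\tau_k$. Counting these cells with (23) and letting $\varepsilon\downarrow0$, we obtain
$$\#\{k<n:S_k\le2^{5B}\tau_k\}\ge(2-o(1))\Gamma_n(\beta)N.\tag{25}$$
We will also use the elementary bound
$$1\le\Gamma_n(\beta)/\Gamma_n(\alpha)\le\sqrt{\beta/\alpha},\qquad0<\alpha\le\beta.\tag{26}$$

THEOREM 6.1. *Assume (2). Almost surely, as $n\to\infty$ through all integers,*
$$\log\frac1{\Delta_n}\sim\frac{\log2}{4}\,\frac{n}{\gamma_n^2+\gamma_n\sqrt{\log n}}.$$

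*Proof.* Along the geometric sequence, Corollary 3.1 and Lemma 4.4(a) give $n\le(2+o(1))\Gamma_nN$. By (25), $n\ge(2-o(1))\Gamma_n(\beta)N$ for each $\beta<1$. Letting $\beta\uparrow1$ and using (26), we get
$$n\sim2\Gamma_nN.\tag{27}$$
Now (22) gives (3) along the sequence. The error is monotone in $n$, and the values of $\Gamma_n$ at consecutive terms of the sequence have ratio tending to 1. Letting $\delta\downarrow0$ through countably many values gives the result for all $n$. ∎

THEOREM 6.2. *Assume (2). Almost surely, for every $0<\alpha<1$, as $n\to\infty$ through all integers,*
$$\frac1n\#\{k\le n:W_k\le n^\alpha\}\sim\frac{\gamma_n+\sqrt{\alpha\log n}}{\gamma_n+\sqrt{\log n}}.$$
*In particular, if $\gamma_n\sim g\sqrt{\log n}$ with $g>1$, then the empirical distribution of $\log W_k/\log n$, $k\le n$, converges almost surely to*
$$\frac g{g+1}\,\delta_0+\frac1{g+1}\operatorname{Law}(U^2),$$
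*where $\delta_0$ is the unit mass at 0 and $U$ is uniform on $(0,1)$.*

*Proof.* The count is nondecreasing in both $n$ and $\alpha$. As before, it suffices to fix $\alpha$ and work along the geometric sequence.

For the upper bound, take $\alpha<\beta<1$. By Corollary 3.1, at most $n^{1-\beta+\alpha+o(1)}=o(n)$ times $k\le n$ have both $W_k\le n^\alpha$ and $h_k>\Gamma_n(\beta)$. By Lemma 4.4(a) and (27), at most $(1+o(1))n\Gamma_n(\beta)/\Gamma_n$ times have $h_k\le\Gamma_n(\beta)$. Let $\beta\downarrow\alpha$ and use (26).

For the lower bound, take $\beta<\beta'<\alpha$ in (25). While a record stands, $\Delta_k$ is constant. By Proposition 3.1(a), $\log\tau_k$ therefore varies by $O(\log n)$ over the times $k<n$ in its lifetime. The cells selected at those of these times that are counted in (25) thus occupy $O(B)$ levels. By Lemma 4.2, there are at most $n^{\beta'+o(1)}$ of them.

At most $n^{1-\alpha}+2$ records of lifetime greater than $n^\alpha$ begin by time $n$. Together they account for at most $n^{1-\alpha+\beta'+o(1)}=o(n)$ of the times in (25). By (27), at least $(1-o(1))n\Gamma_n(\beta)/\Gamma_n$ times have $W_k\le n^\alpha$. Letting $\beta\uparrow\alpha$ proves (4).

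In the special case, the limiting distribution function is $(g+\sqrt\alpha)/(g+1)$ on $[0,1]$, which is that of the stated mixture. ∎

The same counts identify the limiting distribution of the array $\{\rho_i^n\}$, on which the analysis in [1] is based.

COROLLARY 6.1. *Assume (2). Almost surely, as $n\to\infty$ through all integers, the empirical distribution of $1/(\Gamma_n\rho_i^n)$, $1\le i\le n$, converges to the uniform distribution on $[1,2]$.*

*Proof.* For $I=[a,b]$, put $h^*(I)=(X(a)-M)(X(b)-M)/|I|$. By Proposition 3.1(a) and (b), $h_n(I)\sim h^*(I)$ for the cells of $\mathcal P_n$ with $|I|\ge\gamma\tau_n$. The other cells occupy $O(\log\gamma)$ levels and number $o(n)$. It is therefore enough to treat $h^*(I)/\Gamma_n$. Only $O(\delta n)$ cells change between consecutive terms of the geometric sequence, so we may work along that sequence.

Fix $1<u<v<2$, and choose $\beta<1$ with $2\sqrt\beta>v$. Apply Proposition 5.1 and Lemma 4.4(b) at level $j-1$, and use (26). For all but $o(N)$ regular levels $j$, this shows that the cells of $\mathcal C_n$ at level $j$ cover the set
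$$\{u\Gamma_nw_j<(X-M)^2\le v\Gamma_nw_j\}.$$
Those that meet this set have $h^*(I)/\Gamma_n\in[u-o(1),v+o(1)]$. Since $h_k(I)\ge h^*(I)$, Corollary 3.1 shows that they have not been split by time $n$. By (23) and (27), they number at least $(v-u-o(1))n$ in total.

Thus every open subinterval of $(1,2)$ receives, in the limit, at least its Lebesgue measure. As the total mass is 1, the assertion follows. ∎

*Remark.* Theorem 4.1 of [1] states that the values of $(X-M)/\sqrt{|J|}$ at the ends of the cell $J\in\mathcal P_k$ containing $t^*$ converge in distribution as $k\to\infty$. This fails when $\gamma_n\sim g\sqrt{\log n}$ with $g>1$. Fix $0<\varepsilon<1/g$. By Lemma 4.4(a) and (27), the fraction of times $k<n$ with $h_k>(1+\varepsilon)\gamma_n^2$ is eventually at least a positive nonrandom constant. At such a time $h_k(J)\ge h_k$ and $z_k\le\gamma_n\sqrt{|J|}$, so one end of $J$ has
$$\frac{X-M}{\sqrt{|J|}}\ge(\sqrt{1+\varepsilon}-1)\gamma_n\to\infty.$$
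Averaging over $k$ and applying Fatou's lemma shows that these normalized values are not tight.
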